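\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\title{The total number of discoveries in\\ online multiple testing with e-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scientist who tests an endless stream of hypotheses, a fixed fraction of which are real effects, expects to keep making discoveries. We ask whether she can, if she uses e-values and requires false discovery rate (FDR) control at level $\alpha$ under arbitrary dependence. Suppose that her e-values happen to be i.i.d.\ with finite mean, as Gaussian likelihood ratios are, and that the null proportion $\pi_0$ exceeds $\alpha$. We prove that \emph{every} deterministic procedure makes only finitely many discoveries, almost surely, however strong the signals are. For every e-value distribution, we find the critical level above which a deterministic procedure can go on forever, and the exact optimal probability with which a randomized procedure can do so. We also find how many discoveries are possible. For small $\alpha$ and strong signals, the best expected logarithm of the total among deterministic procedures is asymptotic to $\alpha\kappa/\pi_0$, where $\kappa=\sup_x x\,\Pb(E\ge x)$. The e-LOND algorithm reaches $\alpha\kappa$, and an adaptive version of it reaches the optimum.
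\end{abstract}

\tableofcontents

\section{Introduction}

Online multiple testing is meant for investigations with no planned end. A company does not expect to run a last A/B test, and a public genetic database does not expect a last query. In such settings the tests share users, controls and data in ways that are hard to model. \citet{xu2024online} showed that e-values handle this well: their e-LOND algorithm controls the false discovery rate (FDR) over an infinite stream, whatever the dependence. Several algorithms that dominate e-LOND have since been found \citep{fischer2024online,xu2026improving}.

All of these algorithms stay valid forever. We ask a different question about the infinite stream: \emph{how many discoveries can such an algorithm make in total?}

Each hypothesis $H_t$, $t\in\N$, comes with a statistic $E_t\in[0,\infty)$. An unknown set $\Hn\subseteq\N$ indexes the true nulls, and the statistics are \emph{e-values}:
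\begin{align}
\E[E_t]\le 1\quad\text{for all } t\in\Hn. \label{eq:evalue}
\end{align}
A \emph{procedure} outputs discovery sets $\emptyset=\R_0\subseteq\R_1\subseteq\cdots$, where $\R_t\subseteq[t]$ is a measurable function of $E_1,\dots,E_t$ and of a random seed that is independent of the e-values. It is \emph{deterministic} if it ignores the seed. It is \emph{online} if $\R_t\setminus\R_{t-1}\subseteq\{t\}$. A procedure that is not online may go back and reject an earlier hypothesis, as in \citet{fischer2024online}. The false discovery proportion of $\R$ with respect to a set $\Sc$ is
\begin{align*}
\FDP_\Sc(\R):=\frac{|\R\cap\Sc|}{|\R|\vee1}.
\end{align*}
For $\alpha\in(0,1)$, we call a procedure \emph{$\alpha$-valid} if
\begin{align}
\E[\FDP_{\Hn}(\R_t)]\le\alpha\quad\text{for all $t$, all $\Hn$, and all joint laws of $(E_i)$ satisfying \eqref{eq:evalue}.}\label{eq:valid}
\end{align}
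Our object of study is the total number of discoveries,
\begin{align*}
D:=\lim_{t\to\infty}|\R_t|\in\{0,1,\dots,\infty\}.
\end{align*}
We say that the procedure \emph{survives} if $D=\infty$.

\paragraph{Validity vs.\ performance.}
We require validity under every dependence structure, but we measure performance on a benign stream, in which the e-values are i.i.d.\ from a law $F$. The procedure may be designed with full knowledge of $F$. It need not be monotone or use a discount sequence. Our upper bounds are therefore consequences of \eqref{eq:valid} alone, and they apply to any future improvement of e-LOND.

\paragraph{Our contributions.} We prove three sets of results.
\begin{enumerate}[leftmargin=*]
\item \emph{Deterministic procedures run out of discoveries.} Let $\kappa:=\sup_{x>0}x\,\Pb(E\ge x)$ for $E\sim F$. If $\kappa<\infty$, there is an explicit critical level $J=J(F)$, which is at least the proportion of nulls. For $\alpha<J$, every deterministic $\alpha$-valid online procedure has $D<\infty$ almost surely. If $\alpha>J$ or $\kappa=\infty$, survival is possible. By contrast, the offline e-BH procedure rejects a positive fraction of the hypotheses as soon as $\alpha\kappa>1$.

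\item \emph{The exact benefit of randomization.} If $F$ has finite mean, the supremum of $\Pb(D=\infty)$ over all $\alpha$-valid procedures is $1\wedge(\alpha/J)$. If the mean is infinite, it is $1$. Hence, for $F$ with infinite mean and finite $\kappa$, randomization can change the survival probability from $0$ to $1$.

\item \emph{The optimal number of discoveries.} We bound $\E\log(1+D)$ nonasymptotically for all deterministic online procedures. For small $\alpha$, the bound is about $\alpha\kappa/\pi_0$, where $\pi_0$ is the null proportion. The best tuning of e-LOND gives about $\alpha\kappa$. We construct an adaptive e-LOND that is valid under arbitrary dependence and that asymptotically attains the bound, including its constant, when signals are strong.
\end{enumerate}

\paragraph{Outline.}
Section~\ref{sec:streams} defines the three features of $F$ that determine the answers. Section~\ref{sec:survival} characterizes survival, and Section~\ref{sec:count} treats the number of discoveries. Section~\ref{sec:gauss} applies the results to Gaussian testing. We discuss related work in Section~\ref{sec:related}, give the deferred proofs in Section~\ref{sec:proofs}, and conclude in Section~\ref{sec:conclusion}.

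\section{Streams of identically distributed e-values}\label{sec:streams}

Let $F$ be a probability distribution on $[0,\infty)$. We write $\Pb_F$ and $\E_F$ when $E,E_1,E_2,\dots$ are i.i.d.\ from $F$. The main example is the \emph{two-groups model}
\begin{align}
F=\pi_0F_0+(1-\pi_0)F_1,\qquad \pi_0\in(0,1),\qquad \int x\,dF_0(x)\le1.\label{eq:twogroups}
\end{align}
We use two measures of the upper tail:
\begin{align*}
\mu:=\E_F[E],\qquad \kappa:=\sup_{x>0}x\,\Pb_F(E\ge x).
\end{align*}
Markov's inequality gives $\kappa\le\mu$. A tail of order $1/x$ has $\kappa<\infty=\mu$.

The number $\kappa$ has a simple offline meaning. Among $T$ e-values, e-BH \citep{wang2022false} makes at least $k$ rejections whenever $k$ of them are at least $T/(\alpha k)$. If $\alpha\kappa>1$, some $x$ has $\alpha x\,\Pb_F(E\ge x)>1$. By the law of large numbers, e-BH then rejects every e-value that is at least $x$ once $T$ is large.

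The third feature concerns the lower tail. For $v\in(0,1)$, let $Q(v):=\inf\{x:\Pb_F(E\le x)\ge v\}$. Define
\begin{align}
L(r):=\frac1r\int_0^rQ(v)\,dv,\qquad q(r):=\frac1{1\vee L(r)},\qquad J:=\int_0^1q(r)\,dr.\label{eq:J}
\end{align}
Here $L(r)$ is the mean of the lowest $r$-fraction of the e-values. It is finite and nondecreasing on $(0,1)$, so $J\in(0,1]$. If a fraction $r$ of the hypotheses in a long stretch are null, Markov's inequality allows the stretch to resemble $F$ with probability at most about $q(r)$. Thus $J$ acts as an effective null proportion.

Among all measures of mass $r$ that are bounded above by $F$, the smallest first moment is $rL(r)$. In the two-groups model $\pi_0F_0$ is such a measure for $r=\pi_0$, so
\begin{align}
L(\pi_0)\le1\quad\text{and}\quad J\ge\pi_0.\label{eq:Jpi}
\end{align}

\section{When can discoveries continue forever?}\label{sec:survival}

\subsection{Prior work: the e-LOND and U-eLOND algorithms}

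Fix a \emph{discount sequence}, that is, constants $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$. The e-LOND algorithm rejects $H_t$ when $\alpha_tE_t\ge1$, where
\begin{align}
\alpha_t:=\alpha\gamma_t(|\R_{t-1}|+1).\label{eq:elond}
\end{align}
U-eLOND divides this level by an external uniform random variable $U_t$. We take the $U_t$ to be i.i.d.

\begin{fact}[Theorems 1 and 2 of \citealp{xu2024online}]
For every discount sequence, e-LOND and U-eLOND are $\alpha$-valid.
\end{fact}

The long-run behavior of these two algorithms can be computed directly, and it serves as our benchmark. Let $\ell_n:=\sum_{i=1}^n1/i$, so that $\log(1+n)\le\ell_n$.

\begin{proposition}\label{prop:elond}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every discount sequence, e-LOND satisfies $\E_F[\ell_D]\le\alpha\kappa$ and $\E_F[D]\le e^{\alpha\kappa}-1$.
\item If $a:=\alpha\kappa\in(1,\infty)$, the supremum of $\E_F\log(1+D)$ for e-LOND over discount sequences is at least $a-\sqrt{2a\log a}-2$.
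\item If $\kappa=\infty$, some discount sequence makes e-LOND survive $\Pb_F$-almost surely. If $\mu=\infty$, the same is true of U-eLOND.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:proof-elond}. Part (a) uses the summability of $(\gamma_t)$, so one could hope that a more flexible algorithm escapes it.

\subsection{The critical level for deterministic procedures}

Our first main result says that no algorithm escapes it below the level $J$.

\begin{theorem}\label{thm:det}
Suppose that $\kappa<\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\alpha<J$, every deterministic $\alpha$-valid online procedure has $\Pb_F(D<\infty)=1$. If $\mu<\infty$, this holds for every deterministic $\alpha$-valid procedure, online or not.
\item If $\alpha>J$, some deterministic $\alpha$-valid online procedure has $\Pb_F(D=\infty)>0$.
\end{enumerate}
\end{theorem}

The idea behind (a) is as follows. A surviving procedure passes through many long phases, each of which contains nearly all of the discoveries made so far. An adversary fixes a random set of nulls. In most phases, it gives them the smallest e-values. In one randomly chosen phase it gives them typical e-values, and after that phase it sets all e-values to zero. The nulls have small means, because any given phase is rarely the chosen one. Yet the stream is exactly i.i.d.\ from $F$ until the zeros begin, and by then the false discoveries cannot be withdrawn.

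The procedure in (b) rejects \emph{every} hypothesis with positive probability. So, apart from the boundary case $\alpha=J$, infinitely many discoveries are possible only when one can reject everything.

\subsection{Survival through randomization}

A randomized procedure can always survive with probability $\alpha$, by tossing a coin and rejecting everything on heads. Our second main result determines how much better it can do.

\begin{theorem}\label{thm:rand}
For every $F$ and every $\alpha\in(0,1)$,
\begin{align*}
\sup\Pb_F(D=\infty)=\begin{cases}1\wedge(\alpha/J)&\text{if }\mu<\infty,\\ 1&\text{if }\mu=\infty,\end{cases}
\end{align*}
where the supremum is over all $\alpha$-valid procedures. It is unchanged if we restrict to online procedures.
\end{theorem}

The case $\mu=\infty$ is Proposition~\ref{prop:elond}(c). We prove the upper bounds of both theorems in Section~\ref{sec:proof-upper} and give the matching constructions in Section~\ref{sec:proof-lower}. Combining them with \eqref{eq:Jpi} gives a complete classification in the usual setting.

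\begin{corollary}\label{cor:twogroups}
In the two-groups model with $\pi_0>\alpha$, the supremum of the survival probability over $\alpha$-valid online procedures is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Tail of $F$ & Deterministic & Randomized\\
\hline
$\mu<\infty$ & $0$ & $\alpha/J\le\alpha/\pi_0$\\
$\kappa<\infty=\mu$ & $0$ & $1$\\
$\kappa=\infty$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
Every entry equal to $1$ is attained by e-LOND or U-eLOND.
\end{corollary}

\begin{remark}
Condition \eqref{eq:valid} concerns fixed times only. Our upper bounds therefore also hold under the stronger requirements of FDR control at stopping times, or of control of $\E[\sup_t\FDP_{\Hn}(\R_t)]$.
\end{remark}

\section{The optimal number of discoveries}\label{sec:count}

A finite total can still be very large, so we next bound its size. We consider deterministic procedures, since the coin toss above already has $\E_F\log(1+D)=\infty$.

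\subsection{A bound for every deterministic online procedure}

Our third main result extends the first bound of Proposition~\ref{prop:elond}(a) from e-LOND to all of its deterministic competitors.

\begin{theorem}\label{thm:count}
Suppose that $\kappa<\infty$. Let $0<\eps\le\pi<1$, and define
\begin{align*}
m:=1\vee L(\pi),\qquad\beta:=\frac{\alpha}{(1-\alpha)\pi},\qquad\eta:=\frac{2\beta m}{\eps^4}.
\end{align*}
If $\eta<1$, every deterministic $\alpha$-valid online procedure satisfies
\begin{align*}
\E_F[\ell_D]\le\frac{\beta}{(1-\eta)(1-\eps)}\left(\frac{\kappa}{(1-\eps)^3}+\frac m{\eps^3}\right).
\end{align*}
\end{theorem}

The proof is in Section~\ref{sec:proof-count}. In the two-groups model we can take $\pi=\pi_0$, $m=1$ and $\eps=\alpha^{1/5}$. As $\alpha\to0$, this gives
\begin{align*}
\E_F\log(1+D)\le\bigl(1+O(\alpha^{1/5})\bigr)\frac{\alpha\kappa}{\pi_0}+O(\alpha^{2/5}),
\end{align*}
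with implied constants that depend only on $\pi_0$.

\subsection{The adaptive e-LOND algorithm}

A factor $1/\pi_0$ separates this bound from e-LOND. We recover the factor by not charging the budget for hypotheses whose e-values are very large. Fix $\lambda\in(0,1)$ and constants $\gamma_t\ge0$, now with \emph{no} constraint on their sum. \emph{Adaptive e-LOND} rejects $H_t$ when $\alpha_tE_t\ge1$, where
\begin{align}
\alpha_t:=\alpha\gamma_t(|\R_{t-1}|+1)\cdot\mathbf{1}\Bigl\{\gamma_t+\sum_{i<t}\gamma_i\ind{E_i<1/(\lambda\alpha)}\le1-\lambda\Bigr\}.\label{eq:adaptive}
\end{align}
This way of keeping the budget comes from SAFFRON \citep{ramdas2018saffron} and e-SAFFRON \citep{zhang2025egai}. The latter uses the cutoff $1/\lambda$, and assumes that null e-values are valid conditionally on past decisions. With fixed weights and the cutoff $1/(\lambda\alpha)$, no such assumption is needed.

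\begin{proposition}\label{prop:adaptive}
Under \eqref{eq:evalue}, adaptive e-LOND satisfies $\E[\sup_t\FDP_{\Hn}(\R_t)]\le\alpha$. In particular, it is $\alpha$-valid.
\end{proposition}

\begin{proof}
We bound the FDP by $\alpha$ times a single e-value, as in the online e-closure principle of \citet{xu2026improving}. For $i\in\Hn$, let
\begin{align*}
w_i:=\gamma_i\wedge\Bigl(1-\sum_{j\in\Hn,\,j<i}\gamma_j\Bigr)_+,\qquad \bar E:=\sum_{i\in\Hn}w_iE_i.
\end{align*}
The $w_i$ are constants with sum at most $1$, so $\E[\bar E]\le1$.

Suppose first that $w_i=\gamma_i$ for every rejected null $i$. Each $i\in\R_t\cap\Hn$ then satisfies $1/|\R_t|\le1/(|\R_{i-1}|+1)\le\alpha w_iE_i$. Summing gives $\FDP_{\Hn}(\R_t)\le\alpha\bar E$.

Otherwise, some rejected null $i$ has $w_i<\gamma_i$. The weights $w_j$ with $j\le i$ then sum to $1$. Since $\alpha_i>0$, those with $E_j<1/(\lambda\alpha)$ sum to at most $1-\lambda$. Hence $\alpha\bar E\ge\alpha\lambda/(\lambda\alpha)=1$, and again $\FDP_{\Hn}(\R_t)\le\alpha\bar E$ for all $t$.
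\end{proof}

Our fourth main result is that the upper bound and this algorithm match.

\begin{theorem}\label{thm:sharp}
Consider levels $\alpha_n\to0$ and laws $F_n$ with $\kappa_n<\infty$ and $\alpha_n\kappa_n\to\infty$. Suppose that, for some $\pi_*\in(0,1]$,
\begin{align}
\Pb_{F_n}(\alpha_nE<c)\to\pi_*\quad\text{for every }c\in(0,\infty).\label{eq:separation}
\end{align}
Then, with the supremum over deterministic $\alpha_n$-valid online procedures,
\begin{align*}
\sup\E_{F_n}\log(1+D)=(1+o(1))\,\frac{\alpha_n\kappa_n}{\pi_*}.
\end{align*}
Suitably tuned, adaptive e-LOND attains the right side. The supremum over e-LOND algorithms is $(1+o(1))\alpha_n\kappa_n$.
\end{theorem}

The proof is in Section~\ref{sec:proof-sharp}. In the two-groups model with fixed $\pi_0$, condition \eqref{eq:separation} holds with $\pi_*=\pi_0$ whenever $\alpha_nE\to\infty$ in probability under the alternative. It holds with $\pi_*=1$ whenever $\alpha_nE\to0$ in probability under the alternative. In that case e-LOND is itself optimal on this scale.

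\section{Application: choosing e-values for Gaussian tests}\label{sec:gauss}

Suppose that each hypothesis has a $z$-score $\zeta$, drawn from $N(0,1)$ with probability $\pi_0>\alpha$ and from $N(\vartheta,1)$ with probability $\pi_1=1-\pi_0$, where $\vartheta>0$.

\paragraph{Likelihood ratios.}
The standard e-value is the likelihood ratio $E=\exp(\vartheta\zeta-\vartheta^2/2)$, which maximizes $\E\log E$ under the alternative. Its mean is $\mu=\pi_0+\pi_1e^{\vartheta^2}<\infty$. By Corollary~\ref{cor:twogroups}, every deterministic $\alpha$-valid online procedure makes a last discovery, whatever the value of $\vartheta$. This can happen early. For $\vartheta=2$, $\pi_0=0.9$ and $\alpha=0.05$, Proposition~\ref{prop:elond}(a) shows that e-LOND has $\E_F[D]\le e^{\alpha\mu}-1<0.38$ over the whole infinite stream, for every discount sequence.

For strong signals the total is finite but very large. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail function. At $x=\exp(\vartheta^2/2+\vartheta z)$, the alternative contributes
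\begin{align*}
\pi_1x\bar\Phi(z)=\pi_1e^{\vartheta^2}\phi(z-\vartheta)\,\bar\Phi(z)/\phi(z)
\end{align*}
to $x\,\Pb_F(E\ge x)$, and the null contributes at most $1$. For $z\le0$, the left side is at most $e^{\vartheta^2/2}$. For $z\ge0$, the ratio $\bar\Phi(z)/\phi(z)$ is bounded and asymptotic to $1/z$. Hence $\kappa\sim\pi_1e^{\vartheta^2}/(\vartheta\sqrt{2\pi})$ as $\vartheta\to\infty$. If $\alpha\to0$ with $\log(1/\alpha)\le\vartheta^2/3$, Theorem~\ref{thm:sharp} gives
\begin{align*}
\sup\E_F\log(1+D)\sim\frac{\pi_1}{\pi_0}\cdot\frac{\alpha e^{\vartheta^2}}{\vartheta\sqrt{2\pi}}.
\end{align*}

\paragraph{Calibrated p-values.}
The function $f(p)=2/(p(2-\log p)^2)$ is decreasing on $(0,1]$ and integrates to $1$. So $E=f(\bar\Phi(\zeta))$ is also an e-value \citep{vovk2021evalues}. Let $p=\bar\Phi(z)$. Under the alternative, $\zeta\ge z$ has probability at least $p\,e^{\vartheta z-\vartheta^2/2}$. Therefore
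\begin{align*}
\kappa\ge\frac{2\pi_1e^{\vartheta z-\vartheta^2/2}}{(2-\log p)^2}\to\infty\quad\text{as }z\to\infty,
\end{align*}
because $-\log p\sim z^2/2$. With these e-values and a suitable discount sequence, e-LOND makes infinitely many discoveries almost surely.

Thus, on the same data, the choice of e-value decides whether survival is possible, and the log-optimal choice rules it out. The two e-values are functions of each other, but the conversion uses the null distribution of $\zeta$. A procedure that must satisfy \eqref{eq:valid} cannot perform it.

\section{Related work}\label{sec:related}

Our results draw on two lines of work.

\paragraph{Power of online multiple testing.}
The online problem goes back to \citet{foster2008alpha}. \citet{javanmard2015online,javanmard2018online} proved lower bounds on the discovery rates of LOND and LORD in a two-groups model for p-values. \citet{ramdas2017online} described \emph{alpha-death}, in which an algorithm exhausts its budget and stops rejecting. They, and later \citet{zhang2025egai}, addressed it by changing the error metric. \citet{hao2026regret} showed that deterministic algorithms incur linearly many errors in suitably chosen environments, for example when signals arrive only after a long run of nulls. Our streams have signals at a constant rate, and we bound the total number of discoveries. Offline, \citet{chi2007performance} found a critical level below which the Benjamini--Hochberg procedure has vanishing power. The corresponding level for e-BH is $1/\kappa$, which tends to $0$ as signals become strong. The online critical level $J$ never falls below $\pi_0$.

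\paragraph{E-values under arbitrary dependence.}
The closest results are the improvements of e-LOND: online e-BH \citep{fischer2024online}, and closed and donation e-LOND \citep{xu2026improving}. Those papers prove validity and domination. Theorems~\ref{thm:det}--\ref{thm:sharp} limit what such improvements can gain in the long run. They also bear on the extensions to LORD and SAFFRON that \citet{xu2024online} proposed as future work. Under \eqref{eq:valid}, no LORD-type rule can sustain discoveries when $\kappa<\infty$ and $\alpha<J$, whereas SAFFRON-type adaptivity is possible. The extensions of \citet{zhang2025egai} and \citet{kuang2026score} assume conditional validity, which is a different setting. \citet{wang2025only} characterized the admissible ways of merging e-values, and \citet{sun2026admissibility} gave a complete class of offline procedures. \citet{deheide2026dynamic} showed that admissible pointwise mergers that are coherent under all inclusions must use one summable sequence of weights. We assume no such coherence, and the weights in Proposition~\ref{prop:adaptive} do depend on the null set. Finally, our adversary places large null e-values on disjoint events. That device appears in the sharpness example of \citet{xu2024online}. We add a coupling that makes each of these events look like the same i.i.d.\ stream.

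\section{Omitted proofs}\label{sec:proofs}

We write $\R_t(Z)$ for the discovery set on the input stream $Z$. A \emph{history} is a fixed finite sequence $h\in[0,\infty)^{t_0}$, which may be empty. Uniform variables are uniform on $(0,1)$ unless stated otherwise, and $|A|$ denotes Lebesgue measure for $A\subseteq(0,1)$.

\subsection{Proof of Proposition~\ref{prop:elond}}\label{sec:proof-elond}

For (a), the conditional probability of rejecting $H_t$ given the past is at most $\kappa\alpha\gamma_t(|\R_{t-1}|+1)$. Hence
\begin{align*}
\E_F[\ell_{|\R_t|}-\ell_{|\R_{t-1}|}]\le\alpha\kappa\gamma_t,\qquad \E_F[|\R_t|+1]\le(1+\alpha\kappa\gamma_t)\,\E_F[|\R_{t-1}|+1].
\end{align*}
Sum the first inequality, iterate the second, and use monotone convergence.

For (b), we prove a statement that we will use again.

\begin{lemma}\label{lem:tuning}
Let $x,w>0$ and $p:=\Pb_F(E\ge x)$, and suppose that $b:=w\alpha xp>1$. There are constants $\gamma_t\in[0,1/(\alpha x)]$ with $\sum_t\gamma_t\le w$ such that the recursion \eqref{eq:elond} satisfies
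\begin{align*}
\Pb_F\bigl(\log(1+D)\ge b-\sqrt{2b\log b}-1\bigr)\ge1-1/b.
\end{align*}
\end{lemma}

\begin{proof}
Put $\theta:=\sqrt{2(\log b)/b}\in(0,1)$, $c:=p(1-\theta/2)$, $d:=(\log b)/\theta$ and $g(s):=(cs-d)_+$. Let $N_t:=\sum_{i\le t}\ind{E_i\ge x}$. Since $1-p(1-e^{-\theta})\le e^{-\theta c}$, the process $\exp(\theta(ct-N_t))$ is a supermartingale. By Ville's inequality, with probability at least $1-1/b$ we have $N_t\ge g(t)$ for all $t$.

Let $y:=b-\sqrt{2b\log b}-1=b(1-\theta/2)-d-1$. We may assume that $y>0$. Let $T$ be the least positive integer with $\log(1+g(T))\ge y$. Set $\gamma_t:=1/(\alpha x(1+g(t-1)))$ for $t\le T$, and $\gamma_t:=0$ afterwards. Then
\begin{align*}
\alpha x\sum_t\gamma_t\le1+\int_0^{T-1}\frac{ds}{1+g(s)}\le\frac{1+d+y}{c}=\frac bp=\alpha xw.
\end{align*}
On the event above, $|\R_{t-1}|\ge N_{t-1}$ implies $\alpha_t\ge1/x$ for $t\le T$, and hence $|\R_t|\ge N_t$. By induction, $D\ge N_T\ge g(T)$.
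\end{proof}

With $w=1$, the lemma gives $\E_F\log(1+D)\ge(1-1/b)y\ge y-1$. Letting $xp\to\kappa$ proves (b).

For (c), suppose that $\kappa=\infty$. Choose $x_k$ such that $p_k:=\Pb_F(E\ge x_k)$ satisfies $\alpha x_kp_k\ge2^{k+1}$. Divide $\N$ into consecutive blocks of lengths $\lceil1/p_k\rceil\le2/p_k$, and let $\gamma_t:=1/(\alpha x_k)$ on the $k$th block. Then $\sum_t\gamma_t\le1$. Independently across blocks, each block contains an index with $\alpha\gamma_tE_t\ge1$ with probability at least $1-1/e$. This happens infinitely often by the second Borel--Cantelli lemma, and e-LOND rejects every such index. U-eLOND rejects whenever $\alpha\gamma_tE_t/U_t\ge1$. The same argument applies to $E_t/U_t$, because
\begin{align*}
\sup_{x>0}x\,\Pb_F(E_t/U_t\ge x)=\sup_{x>0}\E_F[E\wedge x]=\mu.\tag*{$\square$}
\end{align*}

\subsection{Two lemmas for the upper bounds}

The first lemma turns validity into a constraint on several streams that share one random set of nulls.

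\begin{lemma}\label{lem:fork}
Let $S_t\in\{0,1\}$ and $Z^1_t,\dots,Z^n_t\in[0,\infty)$ be adapted to a filtration $(\Fc_t)$, and let $\Sc:=\{t:S_t=1\}$. Let $c_1,\dots,c_n\ge0$, $W>0$ and $\rho_t\in[0,1]$ be constants with $\sum_jc_j\le W$. Suppose that, for all $t$,
\begin{align}
\Pb(S_t=1\mid\Fc_{t-1})=\rho_t,\qquad \E\Bigl[S_t\sum_jc_jZ_t^j\Bigm|\Fc_{t-1}\Bigr]\le W\rho_t.\label{eq:fork}
\end{align}
Then every $\alpha$-valid procedure, run with a seed independent of the filtration, satisfies
\begin{align*}
\sum_jc_j\,\E[\FDP_\Sc(\R_T(Z^j))]\le\alpha W\quad\text{for all }T.
\end{align*}
\end{lemma}

\begin{proof}
Independently of everything else, let the stream $(E_t)$ equal $Z^j$ with probability $c_j/W$, and let it be identically zero otherwise. Fix $s\in\{0,1\}^T$ such that $\Omega_s:=\{(S_1,\dots,S_T)=s\}$ has positive probability. Suppose that $s_t=1$. Conditioning successively on $\Fc_{T-1},\dots,\Fc_0$ and using \eqref{eq:fork}, we get
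\begin{align*}
\E[E_t\mathbf 1_{\Omega_s}]\le\rho_t\prod_{i\le T,\,i\ne t}\rho_i^{s_i}(1-\rho_i)^{1-s_i}=\Pb(\Omega_s).
\end{align*}
So the law of $(E_t)$ given $\Omega_s$ satisfies \eqref{eq:evalue} with $\Hn=\{t\le T:s_t=1\}$. Apply \eqref{eq:valid} to this law and average over $s$.
\end{proof}

In our applications, all streams begin with a common history $h$, on which we set $S_t=\rho_t=0$.

The second lemma controls the e-values in the lower part of an arbitrary rejection region. For measurable $A\subseteq(0,1)$ and $\theta\in(0,1)$, let $A[\theta]:=A\cap(0,v_*)$, where $v_*\ge0$ is the least number with $|A\cap(0,v_*)|=\theta|A|$.

\begin{lemma}\label{lem:lower-part}
We have $\int_{A[\theta]}Q(v)\,dv\le\kappa\theta/(1-\theta)$.
\end{lemma}

\begin{proof}
We may assume that $|A|>0$. Since $\Pb_F(E\ge Q(v))\ge1-v$, we have $Q(v)\le\kappa/(1-v)$. Also $1-v_*\ge(1-\theta)|A|$. So $Q\le\kappa/((1-\theta)|A|)$ on $A[\theta]$, a set of measure $\theta|A|$.
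\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:det} and~\ref{thm:rand}}\label{sec:proof-upper}

\begin{lemma}\label{lem:survival}
Fix an $\alpha$-valid procedure. Assume either that (A) $\mu<\infty$, or that (B) $\kappa<\infty$ and the procedure is deterministic and online. Let $s(h)$ be the probability that $D=\infty$ when the history $h$ is followed by i.i.d.\ draws from $F$. Then $s(h)\le\alpha/J$ for every $h$.
\end{lemma}

Taking $h$ to be empty gives the upper bound in Theorem~\ref{thm:rand}. For a deterministic procedure, $\{D=\infty\}$ is determined by the e-values. L\'evy's zero--one law then gives $s(E_1,\dots,E_t)\to\ind{D=\infty}$ almost surely under $\Pb_F$. If $\alpha<J$, the lemma forces this limit to be $0$, which proves Theorem~\ref{thm:det}(a).

\begin{proof}[Proof of Lemma~\ref{lem:survival}]
Write $s:=s(h)$, and let $t_0$ be the length of $h$. Fix integers $K\ge2$ and $N\ge1$, and fix $\eps\in(0,1/(2K))$. Let $n:=(K-1)N$.

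\emph{Phases.} Choose deterministic times $t_0<t_1<\dots<t_n=:T$ one after another, so that
\begin{align}
\Pb\bigl(|\R_{t_j}|\ge(t_{j-1}+\eps^{-2})/\eps\bigr)\ge s-\eps\label{eq:phase}
\end{align}
when $h$ is followed by i.i.d.\ draws from $F$. This is possible because $|\R_t|\to\infty$ with probability $s$. Phase $j$ is the interval $(t_{j-1},t_j]$. Put $q_k:=q(k/K)$ for $k<K$, and $q_K:=0$. For $j\in[n]$ and $k=\lceil j/N\rceil$, define
\begin{align*}
r_j:=k/K,\qquad c_j:=(q_k-q_{k+1})/N\in[0,1/N].
\end{align*}
Since $q$ is nonincreasing, summation by parts gives
\begin{align}
\sum_jc_j=q_1\le1,\qquad\sum_jc_jr_j=\frac1K\sum_{k=1}^{K-1}q_k\ge J-\frac1K.\label{eq:weights}
\end{align}

\emph{Streams.} At each time $t$ in phase $j$, draw a fresh uniform $V_t$ and set
\begin{align*}
\rho_t:=r_j,\qquad S_t:=\ind{V_t\le r_j},\qquad X_t:=Q(V_t),\qquad Y_t:=Q(V_t').
\end{align*}
We define $V_t'$ below, separately in the two cases. The filtration is generated by all draws, and $S_t=\rho_t=0$ for $t>T$. The stream $Z^j$ consists of $h$, then $X_t$ in phases $1,\dots,j-1$, then $Y_t$ in phase $j$, and then zeros.

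In both cases, $V_t'$ will be uniform given $\Fc_{t-1}$. Up to time $t_j$, the stream $Z^j$ is therefore $h$ followed by i.i.d.\ draws from $F$, and \eqref{eq:phase} applies to it. We will show, for a constant $B$ that depends only on $F$ and $K$, that
\begin{align}
\E[S_tY_t\mid\Fc_{t-1}]\le B\rho_t,\qquad \E[\FDP_\Sc(\R_T(Z^j))]\ge r_js-4\eps.\label{eq:claims}
\end{align}

Assume \eqref{eq:claims} for the moment. For $t$ in phase $j$,
\begin{align*}
\sum_ic_iZ_t^i=c_jY_t+X_t\sum_{i>j}c_i\le Y_t/N+q(r_j)X_t.
\end{align*}
Moreover, $\E[S_tX_t\mid\Fc_{t-1}]=r_jL(r_j)$ and $q(r_j)L(r_j)\le1$. So \eqref{eq:fork} holds with $W=1+B/N$. Lemma~\ref{lem:fork} and \eqref{eq:weights} yield
\begin{align*}
s(J-1/K)-4\eps\le\alpha(1+B/N).
\end{align*}
Let $\eps\to0$, then $N\to\infty$, and then $K\to\infty$, to get $sJ\le\alpha$. It remains to prove \eqref{eq:claims}.

\emph{Case (A).} Let $V_t'$ be another fresh uniform. The first claim holds with $B=\mu$. The stream $Z^j$ and the seed are independent of $(S_t)_{t_{j-1}<t\le T}$, and each of these indicators has mean at least $r_j$. On the event in \eqref{eq:phase}, it follows that
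\begin{align*}
\E[\FDP_\Sc(\R_T(Z^j))\mid Z^j,\text{seed}]\ge r_j\Bigl(1-\frac{t_{j-1}}{|\R_T(Z^j)|}\Bigr)\ge r_j-\eps.
\end{align*}
The second claim follows by taking expectations.

\emph{Case (B).} For $t$ in phase $j$, let $A_t$ be the set of $v\in(0,1)$ such that the procedure rejects $H_t$ on the input $(Z_1^j,\dots,Z_{t-1}^j,Q(v))$. This set is determined by $\Fc_{t-1}$. Define
\begin{align*}
G_t:=A_t[r_j]\cup(A_t^c)[r_j],\qquad\text{so that }|G_t|=r_j.
\end{align*}
Given $\Fc_{t-1}$ and $V_t$, draw $V_t'$ uniformly from $G_t$ if $S_t=1$, and uniformly from $G_t^c$ otherwise. Then $V_t'$ is uniform on $(0,1)$ given $\Fc_{t-1}$, and $S_t=\ind{V_t'\in G_t}$. By Lemma~\ref{lem:lower-part},
\begin{align*}
\E[S_tY_t\mid\Fc_{t-1}]=\int_{G_t}Q(v)\,dv\le\frac{2\kappa r_j}{1-r_j}.
\end{align*}
This is the first claim, with $B=2\kappa K$.

Let $\delta_t:=\ind{V_t'\in A_t}$ be the decision on $Z^j$. Since $|A_t\cap G_t|=r_j|A_t|$, the variables $\delta_t$ and $S_t$ are independent given $\Fc_{t-1}$. Hoeffding's lemma therefore gives
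\begin{align*}
\E\bigl[\exp\{8\eps\,\delta_t(r_j-\eps-S_t)\}\bigm|\Fc_{t-1}\bigr]\le1.
\end{align*}
Multiply over phase $j$ and apply Markov's inequality. With probability at least $1-\eps$, the sums over the phase satisfy
\begin{align*}
\sum_t\delta_tS_t\ge(r_j-\eps)\sum_t\delta_t-\frac{\log(1/\eps)}{8\eps}\ge(r_j-\eps)|\R_{t_j}(Z^j)|-t_{j-1}-\eps^{-2}.
\end{align*}
Together with \eqref{eq:phase}, this shows that $\FDP_\Sc(\R_{t_j}(Z^j))\ge r_j-2\eps$ with probability at least $s-2\eps$. The rejections on $Z^j$ in $(t_j,T]$ are determined by $\Fc_{t_j}$, and each lies in $\Sc$ with conditional probability at least $r_j$. Hence
\begin{align*}
\E[\FDP_\Sc(\R_T(Z^j))\mid\Fc_{t_j}]\ge r_j\wedge\FDP_\Sc(\R_{t_j}(Z^j)).
\end{align*}
The expectation of the right side is at least $(r_j-2\eps)(s-2\eps)\ge r_js-4\eps$.
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:det} and~\ref{thm:rand}}\label{sec:proof-lower}

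Both constructions reject everything for as long as the stream resembles $F$. Fix an integer $K\ge2$, and let $\eps:=1/K$. Divide $\N$ into consecutive blocks of lengths $b_j:=K(j_0+j)$, where the integer $j_0$ is chosen below. Block $j$ \emph{passes} if, for each $r\in\{1/K,\dots,(K-1)/K\}$, the average of its $rb_j$ smallest e-values is at least $(1-\eps)L(r)$. Let $\tau$ be the last index of the first block that fails, with $\tau=\infty$ if all blocks pass. The event $\{t\le\tau\}$ is determined by $E_1,\dots,E_{t-1}$.

\emph{Under $\Pb_F$, the blocks pass.} The condition for $r$ is vacuous if $L(r)=0$. Otherwise, let $c:=Q(r)>0$. The sum of the $rb_j$ smallest e-values in block $j$ is at least
\begin{align*}
rb_jc-\sum_{i\text{ in block }j}(c-E_i)_+,
\end{align*}
which has mean $rb_jL(r)$. By Hoeffding's inequality, the condition fails with probability at most $\exp\{-2b_j(\eps rL(r)/c)^2\}$. Summing over $r$ and $j$, we can choose $j_0$ so that
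\begin{align}
\Pb_F(\tau=\infty)\ge1-\eps.\label{eq:pass}
\end{align}
The block lengths grow linearly and their endpoints grow quadratically. So we can choose a block endpoint $n_0$ such that every $u\ge n_0$ lies in a block of length at most $\eps u$.

\emph{Under any law, passing blocks contain few nulls.} Fix $\Hn$ and a joint law satisfying \eqref{eq:evalue}. Let $\rho^*$ be the supremum of the fraction of nulls over all blocks before the first failure, with $\rho^*=0$ if there are no such blocks. Then
\begin{align}
|\Hn\cap[u]|\le(\rho^*+\eps)u\quad\text{whenever }n_0\le u\le\tau.\label{eq:fraction}
\end{align}
Let $r=k/K$ with $1\le k<K$. If $\rho^*>r$, the first block whose null fraction exceeds $r$ has passed. This block is not random. If it passes, the average of its null e-values is at least $(1-\eps)L(r)$. By Markov's inequality,
\begin{align*}
\Pb(\rho^*>r)\le1\wedge\frac{q(r)}{1-\eps}\le q(r)+\eps.
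\end{align*}
Since $q$ is nonincreasing, we obtain
\begin{align}
\E[\rho^*]\le\eps+\eps\sum_{k=1}^{K-1}\Pb(\rho^*>k/K)\le J+2\eps.\label{eq:rhostar}
\end{align}

\emph{The randomized procedure.} Draw $\sigma$ uniformly from $\{n_0K,n_0K^2,\dots,n_0K^K\}$, and reject $H_t$ if and only if $\sigma<t\le\tau$. Fix $T$, and let $u:=T\wedge\tau$, which is independent of $\sigma$. If $\sigma\ge u$, then $\R_T$ is empty. If $\sigma\le\eps u$, then \eqref{eq:fraction} gives
\begin{align*}
\FDP_{\Hn}(\R_T)\le\frac{|\Hn\cap[u]|+\sigma}{u}\le\rho^*+2\eps.
\end{align*}
At most one possible value of $\sigma$ lies in $(\eps u,u)$, so the remaining case has probability at most $\eps$. By \eqref{eq:rhostar}, the FDR is at most $J+5\eps$. Now run this procedure with probability $1\wedge(\alpha/(J+5\eps))$, and otherwise reject nothing. The result is online and $\alpha$-valid. By \eqref{eq:pass}, it survives with probability at least $(1-\eps)\{1\wedge(\alpha/(J+5\eps))\}$. Letting $K\to\infty$ completes the proof of Theorem~\ref{thm:rand}.

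\emph{The deterministic procedure.} Suppose that $\alpha>J$, and choose $K$ with $J+3\eps\le\alpha$. We begin with a classical fixed-sequence test: reject $H_t$ if and only if $t\le\tau$ and $E_i\ge1/\alpha$ for all $i\le t\wedge n_0$. If $\Hn$ meets $[n_0]$, any false discovery requires $E_{\min\Hn}\ge1/\alpha$, which has probability at most $\alpha$. Otherwise, the FDP is zero when $T\wedge\tau\le n_0$, and is at most $\rho^*+\eps$ afterwards by \eqref{eq:fraction}. So the procedure is $\alpha$-valid by \eqref{eq:rhostar}.

We have $\Pb_F(E\ge1/\alpha)>0$, since otherwise $L\le1/\alpha$ and $J\ge\alpha$. So, with positive probability, each of the first $n_0$ e-values is at least $(1/\alpha)\vee Q(1-\eps)$. Their blocks then pass. Independently of this, all later blocks pass with probability at least $1-\eps$. On both events together, every hypothesis is rejected. This proves Theorem~\ref{thm:det}(b).\hfill$\square$

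\subsection{Proof of Theorem~\ref{thm:count}}\label{sec:proof-count}

The phases of Section~\ref{sec:proof-upper} may contain arbitrarily many discoveries, so they do not give a count. We replace them with short rounds. In each round, two exchangeable continuations of the stream race to a target number of discoveries.

\emph{Step 1: the rounds.} Fix a history $h$ of length $t_0$. For each $t>t_0$, independently draw uniforms $V_t,V_t''$ and a coin $C_t\sim\mathrm{Bernoulli}(\eps)$. These draws generate the filtration. Let $V_t':=V_t''$ if $C_t=1$, and $V_t':=V_t$ otherwise. The pair $(V_t,V_t')$ is exchangeable and has uniform marginals. Set $X_t:=Q(V_t)$ and $Y_t:=Q(V_t')$. The \emph{trunk} is the stream $h$ followed by $(X_t)$.

Let $\sigma_0:=t_0$. Suppose that $\sigma_{j-1}<\infty$. Let $a_j$ be the number of discoveries on the trunk by time $\sigma_{j-1}$, and define the target
\begin{align*}
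a_j^+:=\lfloor a_j/(1-\eps)\rfloor+1.
\end{align*}
\emph{Branch $j$} follows the trunk through time $\sigma_{j-1}$ and follows $(Y_t)$ afterwards. Let $\sigma_j\le\infty$ be the first time at which the trunk or branch $j$ has $a_j^+$ discoveries. Round $j$ is $(\sigma_{j-1},\sigma_j]$. Let $\Delta_j$ and $\Delta_j'$ be the numbers of discoveries made during this round on the trunk and on branch $j$, respectively, each divided by $a_j^+$. If $\sigma_{j-1}=\infty$, set $\sigma_j:=\infty$ and $\Delta_j:=\Delta_j':=0$.

Given $\Fc_{\sigma_{j-1}}$, swapping $V_t$ and $V_t'$ for all $t>\sigma_{j-1}$ preserves their law. It leaves $\sigma_j$ unchanged and swaps $\Delta_j$ with $\Delta_j'$. Hence $\E\Delta_j=\E\Delta_j'$. On $\{\sigma_j<\infty\}$, we have $\Delta_j+\Delta_j'\ge1-a_j/a_j^+\ge\eps$. So, for every $N\ge1$,
\begin{align}
\Gamma:=\sum_{j=1}^N\E\Delta_j=\sum_{j=1}^N\E\Delta_j'\ge\frac{\eps N}2\,\Pb(\sigma_N<\infty).\label{eq:race}
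\end{align}

\emph{Step 2: the nulls.} For $j\le N$, let $Z^j$ follow the trunk through time $\sigma_{j-1}$, equal $Y_t$ during round $j$, and equal zero afterwards. For $t$ in a round $j\le N$, let $A_t$ be the set of $v$ such that the procedure rejects $H_t$ on $(Z_1^j,\dots,Z_{t-1}^j,Q(v))$. For $t>\sigma_N$, let $A_t:=\emptyset$. Define
\begin{align*}
G_t:=A_t[\eps]\cup(0,d_t),\qquad S_t:=\ind{V_t\le\pi}\,\ind{C_t=0\text{ or }V_t''\in G_t},
\end{align*}
where $d_t\in[0,\eps]$ is the least number for which $|G_t|=\eps$. These sets are determined by $\Fc_{t-1}$, and
\begin{align*}
\Pb(S_t=1\mid\Fc_{t-1})=\rho:=\pi(1-\eps+\eps^2).
\end{align*}
By Lemma~\ref{lem:lower-part} and $L(\eps)\le L(\pi)\le m$, we have $\int_{G_t}Q\le\eps\kappa/(1-\eps)+\eps m$. Consequently,
\begin{align*}
\E[S_tX_t\mid\Fc_{t-1}]&=\rho L(\pi)\le\rho m,\\
\E[S_tY_t\mid\Fc_{t-1}]&=(1-\eps)\pi L(\pi)+\eps\pi\int_{G_t}Q\le\rho m+\frac{\eps^2\pi\kappa}{1-\eps}\le\rho\Bigl(m+\frac{\eps^2\kappa}{(1-\eps)^2}\Bigr).
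\end{align*}
In round $j\le N$, we have $\sum_iZ_t^i=Y_t+(N-j)X_t$. After round $N$, this sum is zero. Lemma~\ref{lem:fork}, with all $c_j=1$, gives
\begin{align}
\sum_{j=1}^N\E[\FDP_\Sc(\R_T(Z^j))]\le\alpha\Bigl(Nm+\frac{\eps^2\kappa}{(1-\eps)^2}\Bigr)\quad\text{for all }T.\label{eq:budget}
\end{align}

\emph{Step 3: the false discoveries.} Suppose that the procedure makes $a$ discoveries on some history, and $a'$ more on a finite string of zeros that follows it. This deterministic stream satisfies \eqref{eq:evalue} with the appended zeros as nulls. Validity gives $a'\le\alpha(a+a')$, that is, $a+a'\le a/(1-\alpha)$. It follows that $|\R_T(Z^j)|\le a_j^+/(1-\alpha)$ whenever $\sigma_{j-1}<\infty$.

Let $\delta_t:=\ind{V_t'\in A_t}$, which is the decision on $Z^j$ during round $j$. We have shown that
\begin{align}
\FDP_\Sc(\R_T(Z^j))\ge(1-\alpha)\sum_{t\le T}\frac{\ind{\sigma_{j-1}<t\le\sigma_j}}{a_j^+}\,\delta_tS_t.\label{eq:gain}
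\end{align}
The fraction in the $t$th term, read as zero outside round $j$, is $\Fc_{t-1}$-measurable. We have $\delta_tS_t=1$ whenever $C_t=1$, $V_t\le\pi$ and $V_t''\in A_t[\eps]$. So
\begin{align*}
\E[\delta_tS_t\mid\Fc_{t-1}]\ge\eps^2\pi|A_t|=\eps^2\pi\,\E[\delta_t\mid\Fc_{t-1}].
\end{align*}
As $T\to\infty$, the expectation of the right side of \eqref{eq:gain} therefore increases to at least $(1-\alpha)\eps^2\pi\,\E\Delta_j'$. By \eqref{eq:budget},
\begin{align*}
\Gamma\le\beta\Bigl(\frac{Nm}{\eps^2}+\frac{\kappa}{(1-\eps)^2}\Bigr).
\end{align*}

\emph{Step 4: restarting.} Choose $N:=\lfloor\eps^3\kappa/(m(1-\eps)^3)\rfloor+1$. Then $\kappa/(1-\eps)^2\le Nm(1-\eps)/\eps^3$. The last display and \eqref{eq:race} give
\begin{align}
\Gamma\le\bar\Gamma:=\frac{\beta Nm}{\eps^3}\le\beta\Bigl(\frac{\kappa}{(1-\eps)^3}+\frac m{\eps^3}\Bigr),\qquad\Pb(\sigma_N<\infty)\le\frac{2\bar\Gamma}{\eps N}=\eta.\label{eq:uniform}
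\end{align}
Both bounds hold for every history $h$. Now start from the empty history. On $\{\sigma_{iN}<\infty\}$ and given $\Fc_{\sigma_{iN}}$, the later rounds follow the construction of Step~1, started from the current history of the trunk. Repeated use of \eqref{eq:uniform} gives $\Pb(\sigma_{iN}<\infty)\le\eta^i$, and
\begin{align*}
\sum_{j=1}^\infty\E\Delta_j\le\sum_{i=0}^\infty\eta^i\,\bar\Gamma=\frac{\bar\Gamma}{1-\eta}.
\end{align*}
The trunk has law $\Pb_F$, and the rounds cover all of $\N$. Each discovery on the trunk in round $j$ increases $\ell_{|\R_t|}$ by at most $1/(a_j+1)\le1/((1-\eps)a_j^+)$. Hence $\ell_D\le\sum_j\Delta_j/(1-\eps)$, and the theorem follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:proof-sharp}

We drop the index $n$. The statement about e-LOND follows from Proposition~\ref{prop:elond}(a) and (b).

For the upper bound, fix $0<\eps\le\pi<\pi_*$. For each $c>0$, condition \eqref{eq:separation} implies that eventually $\alpha L(\pi)\le\alpha Q(\pi)\le c$. Hence $\alpha m\to0$ and $\eta\to0$. By Theorem~\ref{thm:count},
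\begin{align*}
\limsup_{n\to\infty}\frac{\sup\E_F\log(1+D)}{\alpha\kappa}\le\frac1{\pi(1-\eps)^4}.
\end{align*}
Let $\eps\to0$ and $\pi\to\pi_*$.

For the lower bound, fix $\lambda\in(0,1/2)$, and let $w:=(1-2\lambda)/\pi_*$. Choose $x$, depending on $n$, so that $x\,\Pb_F(E\ge x)/\kappa\to1$. Take $(\gamma_t)$ from Lemma~\ref{lem:tuning}. Then $b\sim w\alpha\kappa\to\infty$ and $\max_t\gamma_t\le1/(\alpha x)\to0$. The total charge
\begin{align*}
\sum_t\gamma_t\ind{E_t<1/(\lambda\alpha)}
\end{align*}
has mean at most $1-2\lambda+o(1)$ by \eqref{eq:separation}, and variance at most $w\max_t\gamma_t\to0$. By Chebyshev's inequality, with probability tending to $1$ the outer indicator in \eqref{eq:adaptive} equals $1$ for every $t$. On that event, adaptive e-LOND follows the recursion \eqref{eq:elond}. Lemma~\ref{lem:tuning} now gives
\begin{align*}
\E_F\log(1+D)\ge(1-o(1))(1-2\lambda)\,\frac{\alpha\kappa}{\pi_*}.
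\end{align*}
The procedure is $\alpha$-valid by Proposition~\ref{prop:adaptive}. Letting $\lambda\to0$ slowly with $n$ completes the proof.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

Under arbitrary dependence, a deterministic online procedure can extract only finitely many discoveries from light-tailed e-values of fixed strength, unless $\alpha$ reaches the effective null proportion $J$. The logarithm of the best total is governed by $\alpha\kappa$, and e-LOND misses the optimal constant only by the null proportion. An investigation that is meant to continue indefinitely must therefore use heavier-tailed e-values, collect stronger evidence over time, assume more about the nulls, or change the error metric.

Several questions remain. We have not settled deterministic survival at exactly $\alpha=J$. The constant in Theorem~\ref{thm:count} is sharp as $\alpha\to0$, but the bound is loose at conventional levels such as $0.05$. Our optimality statement concerns $\log(1+D)$, and leaves room for substantial gains in $D$ itself. Finally, the procedures that attain our bounds are tuned to $F$, although their validity does not depend on it. We do not know how much must be lost when $F$ is unknown.

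\end{document}
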